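# A Short Proof of the Throughput Optimality of Diversity Backpressure Routing with Renewal Mutual Information Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Molisch proved that the routing algorithm DIVBAR-RMIA is throughput optimal among all policies that use renewal mutual information accumulation (RMIA). We give a short, self-contained proof in their model, which has non-interfering links, i.i.d. block fading, bounded i.i.d. arrivals, and one routed copy of each packet. Counting transmission epochs shows that every supportable input rate matrix is bounded in terms of the algorithm's own backpressure metric. The same count shows that the algorithm attains this bound up to an average loss of a constant per timeslot. The ordinary one-timeslot Lyapunov drift then gives the theorem, without any comparison policy. For input rates with slack $\varepsilon$, the resulting backlog bound is $O(1/\varepsilon)$, with a constant that does not depend on the channel distributions. The argument also gives rate stability on the boundary of the RMIA capacity region, and both guarantees hold for DIVBAR-MIA on the same region.

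**Index Terms:** Backpressure algorithm, mutual information accumulation, network capacity region, Lyapunov drift, Wald's identity.

## I. Introduction

A node in a wireless ad-hoc network must often choose a packet to send before it knows which neighbors will receive it. When many packet streams share the network, one would like local choices of this kind to keep the queues stable whenever any policy can.

The backpressure algorithm of Tassiulas and Ephremides [3] achieves this goal for a broad class of networks by moving packets along large backlog differences. Refs. [4], [5] develop its analysis by quadratic Lyapunov drift. Neely and Urgaonkar [6] adapted it to unreliable broadcast links. Their *Diversity Backpressure* (DIVBAR) algorithm is throughput optimal under the *repetition* (REP) scheme, in which a failed reception is discarded.

With rateless codes, a receiver can instead add up the information from several attempts. Yang, Liu and Draper [7] combined this *mutual information accumulation* (MIA) with backpressure for links of fixed rate. Feng and Molisch [1] treated fading links and introduced DIVBAR-RMIA and DIVBAR-MIA. Their main result [1, Theorem 3] is the throughput optimality of DIVBAR-RMIA among RMIA policies. All theorem numbers and comparisons below refer to [1]; we have not examined the proofs in the later journal version [2].

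The difficulty is that a transmission occupies an *epoch* of random length, and the epochs of different nodes are not aligned. Ref. [1] first extracts a stationary randomized policy from the capacity region and proves that its average flows converge uniformly in the starting time. It then compares the drift of that policy over a long window with the drift of DIVBAR-RMIA. The comparison passes through four intermediate policies, one of which is non-causal.

The closest method that we know is that of Wei and Neely [8], who optimize time averages over asynchronous renewal systems. They construct a performance region for each system and compare the decision in each frame with an optimal point of that region. They then pass from frames to timeslots by a supermartingale and stopping times, assuming bounded second moments of the residual frame lengths. Our Lemma 2 uses the same idea of accounting for each system over its own frames.

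The proof given here needs no comparison policy, optimal operating point, or long drift window. Its contributions are as follows:

- We bound the RMIA capacity region directly by the metric that DIVBAR-RMIA computes. One form of Wald's identity [9] gives both this bound and the performance of the algorithm.
- We prove [1, Theorem 3] with its window parameter $D$ equal to $1$, for every slack $\varepsilon>0$. The proof in [1] takes $D\ge 8/\varepsilon$, so the backlog bound improves from order at least $1/\varepsilon^2$ to order $1/\varepsilon$. The same lines prove [1, Theorem 4] on DIVBAR-MIA.
- As a by-product, we recover the strict gain of RMIA over REP [1, Theorem 2] under the channel assumptions made there.

The individual tools are standard. Weighted-backlog descriptions of capacity, and the tolerance of backpressure to outdated backlogs, are familiar from the max-weight literature; see [4], [5] for background. Rate stability from a drift bound with no slack appears in [10]. The residual-time property in Lemma 1 is known in reliability theory as "new better than used in expectation" [11].

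Section II sets up the model, and Section III describes the capacity region. Section IV recalls the algorithms, Section V states their performance, and Section VI concludes. The entire proof of the main theorem consists of Lemma 1 and Appendices A–C. No result of [1] is used.

## II. Network Model

There are $N$ nodes, and time is divided into timeslots $\tau=0,1,2,\dots$. A packet destined for node $c$ belongs to *commodity* $c$ and leaves the network when it is forwarded to $c$. Every packet has entropy $H_0>0$.

In timeslot $\tau$, a number $a_n^{(c)}(\tau)\le A_{\max}$ of commodity $c$ packets enter at node $n$, with mean $\lambda_n^{(c)}$. Node $n$ may transmit one packet, in which case each neighbor $k\in\mathcal K_n$ receives an amount $R_{nk}(\tau)\ge0$ of information about it. Links do not interfere.

The collection of all arrivals and channel values is i.i.d. across timeslots. Its value in a timeslot is independent of everything earlier, including the choice of what to transmit in that timeslot. Links with $R_{nk}=0$ almost surely are deleted, and sums over transmitting nodes omit nodes with no outgoing link. The network starts with a fixed finite backlog and no partial information.

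### A. Routing with Renewal Mutual Information Accumulation

An *epoch* opens when a node starts sending a packet. It closes as soon as the information collected during the epoch reaches $H_0$ at some neighbor. The neighbors that have reached $H_0$ at that point form the *first successful receiver set*. Under RMIA, the node then forwards the packet to one member of this set or keeps it. All other copies of the packet and all its partial information are erased.

An *RMIA policy* is any causal rule for making these choices. It may be randomized and centralized, may use the entire past, may idle, and may interleave the epochs of any number of packets. This includes the policies of [1], where a timeslot spent on a null packet counts as idle.

The *length* of an epoch is the number of timeslots spent on it. Let $T_n$ and $\Omega_n$ be the length and first successful receiver set of one uninterrupted epoch of node $n$, and put $m_n=\mathbb E\,T_n$. This mean is finite: some link has $\Pr\{R_{nk}\ge r\}>0$ for some $r>0$, and $\lceil H_0/r\rceil$ such timeslots close the epoch.

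### B. Queuing Dynamics

Let $Q_n^{(c)}(\tau)$ be the number of commodity $c$ packets at node $n$ at the start of timeslot $\tau$, including those being transmitted. All matrices indexed by $(n,c)$ have zero diagonal. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for their entrywise inner product and norms. The matrix $\boldsymbol\lambda+\varepsilon$ is obtained by adding $\varepsilon$ to each off-diagonal entry of $\boldsymbol\lambda$.

For a weight matrix $\mathbf q\ge0$, put $G_n(\mathbf q,\tau)=q_n^{(c)}-q_k^{(c)}$ if node $n$ forwards a commodity $c$ packet to node $k$ in timeslot $\tau$. Put $G_n(\mathbf q,\tau)=0$ if it forwards nothing. Conservation of packets gives

$$
\langle\mathbf q,\mathbf Q(\tau+1)-\mathbf Q(\tau)\rangle=\langle\mathbf q,\mathbf a(\tau)\rangle-\sum_nG_n(\mathbf q,\tau).\tag{1}
$$

In one timeslot a backlog falls by at most $1$ and rises by at most $N-1+A_{\max}$. Hence every backlog, and every difference of two backlogs, changes per timeslot by at most

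$$
\delta=N+A_{\max}.\tag{2}
$$

## III. Network Capacity Region with Renewal Mutual Information Accumulation

A policy is *rate stable* if, almost surely, the commodity $c$ packets with source $n$ are delivered at long-run rate $\lambda_n^{(c)}$, for all $n$ and $c$. By the strong law of large numbers for the arrivals, this is equivalent to $\|\mathbf Q(t)\|_1/t\to0$ almost surely. That ratio is bounded, so rate stability implies

$$
\mathbb E\|\mathbf Q(t)\|_1=o(t).\tag{3}
$$

The *network capacity region* $\Lambda_{\rm RMIA}$ is the set of $\boldsymbol\lambda$ such that some RMIA policy is rate stable for some bounded i.i.d. arrival process with mean $\boldsymbol\lambda$.

The following lemma contains everything about epochs that the main theorem needs. It concerns only the information collected within an epoch. It therefore also applies to epochs spent on null packets, and does not depend on how packets are forwarded.

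**Lemma 1.** *Fix a node $n$ and a time $t\ge1$. Let $M$ be the number of epochs that the node opens before timeslot $t$, and suppose that they all eventually close. Let $U$ of them be still open at the start of timeslot $t$. Write $T(i)$ and $\Omega(i)$ for the length and first successful receiver set of the $i$th epoch opened.*

*If $X(i)$ is known when that epoch opens and $f\ge0$, then*

$$
\mathbb E\sum_{i=1}^Mf\big(X(i),T(i),\Omega(i)\big)=\mathbb E\sum_{i=1}^M\bar f\big(X(i)\big),\qquad\text{where }\bar f(x)=\mathbb E f(x,T_n,\Omega_n).\tag{4}
$$

*Moreover,*

$$
m_n\,\mathbb EM\le t+m_n\,\mathbb EU,\tag{5}
$$

$$
\mathbb E\binom{T_n}{2}\le m_n^2.\tag{6}
$$

*Proof.* A timeslot is assigned to an epoch before its channel values are drawn. Each channel vector that an epoch receives therefore has the common law and is independent of everything earlier. So, given the history at its opening, $(T(i),\Omega(i))$ has the law of $(T_n,\Omega_n)$. The event $\{i\le M\}$ is determined by that history, and $M\le t$. Conditioning term by term gives (4).

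Information already collected can only bring the close of an epoch forward. Hence, given the past, an open epoch needs on average at most $m_n$ further timeslots. The $M$ epochs thus use at most $t$ timeslots before time $t$, and on average at most $m_n\mathbb EU$ afterwards. Their expected total length is $m_n\mathbb EM$ by (4), which proves (5).

The same observation gives $\mathbb E(T_n-j)^+\le m_n\Pr\{T_n>j\}$. Summing over $j\ge1$ proves (6). ∎

### A. The network capacity region with RMIA

For $\mathbf q\ge0$ and $S\subseteq\mathcal K_n$, define

$$
w_n^{(c)}(\mathbf q,S)=\max_{k\in S}\big(q_n^{(c)}-q_k^{(c)}\big)^+,\qquad
\Xi_n(\mathbf q)=\max_c\ \mathbb E\,w_n^{(c)}(\mathbf q,\Omega_n),\tag{7}
$$

with $w_n^{(c)}(\mathbf q,\emptyset)=0$. One epoch of node $n$ can lower the weighted backlog $\langle\mathbf q,\mathbf Q\rangle$ by at most $\Xi_n(\mathbf q)$ on average, and it takes $m_n$ timeslots on average. These are the only limits on throughput.

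**Theorem 1.** *A matrix $\boldsymbol\lambda\ge0$ belongs to $\Lambda_{\rm RMIA}$ if and only if*

$$
\langle\mathbf q,\boldsymbol\lambda\rangle\le\sum_n\frac{\Xi_n(\mathbf q)}{m_n}\qquad\text{for all }\mathbf q\ge0.\tag{8}
$$

Necessity is proved in Appendix A, and it is the only direction that the main theorem uses. Sufficiency follows from the analysis of DIVBAR-RMIA in Appendix C. Theorem 1 takes the place of the description by stationary randomized policies in [1, Corollary 1], which we neither use nor reprove.

### B. Network capacity region: RMIA versus REP

Under REP, a packet sent in timeslot $\tau$ can be forwarded only to a member of

$$
\Psi_n(\tau)=\{k\in\mathcal K_n:R_{nk}(\tau)\ge H_0\}.
$$

Let $\Lambda_{\rm REP}$ be the corresponding capacity region.

**Theorem 2.** *Suppose that the network has at least one link and that the links are independent. Suppose also that each $R_{nk}$ has no atoms and satisfies $\Pr\{R_{nk}<x\}>0$ for all $x>0$. Then $(1+\eta)\Lambda_{\rm REP}\subseteq\Lambda_{\rm RMIA}$ for some $\eta>0$, and $\Lambda_{\rm REP}\subsetneq\Lambda_{\rm RMIA}$.*

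The proof is in Appendix D. These additional channel assumptions are used nowhere else.

## IV. Diversity Backpressure Routing Algorithms with Mutual Information Accumulation

Both algorithms in this section are due to Feng and Molisch [1]. Each node runs its epochs back to back from timeslot $0$. Ties may be broken arbitrarily.

### A. DIVBAR-RMIA

In an epoch that opens in timeslot $u$, node $n$ acts as follows.

1. It reads its own and its neighbors' backlogs, and selects a commodity $c$ attaining the maximum in $\Xi_n(\mathbf Q(u))$.
2. If $\Xi_n(\mathbf Q(u))>0$, it sends a commodity $c$ packet until the epoch closes. Such a packet is present, since positivity forces $Q_n^{(c)}(u)>0$. Otherwise it spends the epoch on a null packet, which is then discarded.
3. When the epoch of a real packet closes, it finds the member $k$ of the first successful receiver set with the largest $Q_n^{(c)}(u)-Q_k^{(c)}(u)$. It forwards the packet to $k$ if this difference is positive, and keeps the packet otherwise.

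In [1], the metric of step 1 is written $\sum_kW_{nk}^{(c)}\varphi_{nk}^{(c)}$. There $W_{nk}^{(c)}=(Q_n^{(c)}(u)-Q_k^{(c)}(u))^+$, and $\varphi_{nk}^{(c)}$ is the probability that $k$ is the member of $\Omega_n$ ranked highest by these weights. This sum is exactly the expectation in (7) at $\mathbf q=\mathbf Q(u)$.

### B. DIVBAR-MIA

Here receivers keep their partial information about a packet until it is delivered. Steps 1 and 2 are unchanged. In particular, an epoch still closes according to the information collected within it.

In step 3, the choice is made among all neighbors that can decode from their total stored information. This set contains the first successful receiver set, which is the only fact about it that we use.

## V. Performance Analysis

### A. Throughput optimality of DIVBAR-RMIA among policies with RMIA

The next lemma says that each node attains its term on the right side of (8), evaluated at the current backlog, with an average loss of at most $3\delta$ per timeslot. It treats one node at a time, so epochs of different nodes never have to be aligned.

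**Lemma 2.** *Under DIVBAR-RMIA or DIVBAR-MIA, for every transmitting node $n$ and every $t\ge1$,*

$$
\mathbb E\sum_{\tau=0}^{t-1}\left[\frac{\Xi_n(\mathbf Q(\tau))}{m_n}-G_n(\mathbf Q(\tau),\tau)\right]\le3\delta t+2\delta m_n+\|\mathbf Q(0)\|_1.\tag{9}
$$

The proof is in Appendix B. Inserting (8) and (9) into the one-timeslot drift gives the main theorem, as shown in Appendix C.

**Theorem 3.** *In the model of Section II, DIVBAR-RMIA is rate stable for every $\boldsymbol\lambda\in\Lambda_{\rm RMIA}$. If $\boldsymbol\lambda+\varepsilon\in\Lambda_{\rm RMIA}$ for some $\varepsilon>0$, then*

$$
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n,c}\mathbb E\,Q_n^{(c)}(\tau)\le\frac K\varepsilon,\qquad K=\tfrac12N^2\delta^2+3N\delta.\tag{10}
$$

Theorem 3 of [1] asserts the bound $2[B(D)+C(D)]/\varepsilon$ for some positive integer $D$, where

$$
B(D)=N^2D(1+\delta^2),\qquad C(D)=4ND(\delta+1).
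$$

Since $K\le2[B(1)+C(1)]$, inequality (10) proves that statement with $D=1$.

### B. Throughput performance of DIVBAR-MIA

Appendix C uses the algorithm only through Lemma 2, so it also proves the following.

**Theorem 4.** *In the model of Section II, DIVBAR-MIA is rate stable for every $\boldsymbol\lambda\in\Lambda_{\rm RMIA}$. It satisfies (10) whenever $\boldsymbol\lambda+\varepsilon\in\Lambda_{\rm RMIA}$ with $\varepsilon>0$.*

In particular, DIVBAR-MIA supports every input rate matrix that DIVBAR-RMIA supports. As in [1], no optimality among all MIA policies is asserted.

## VI. Conclusions

The throughput optimality of DIVBAR-RMIA follows from two estimates of the same quantity, the weighted backlog removed by a node. With fixed weights, counting epochs bounds this quantity from above for every rate stable RMIA policy. With the backlogs as weights, the same count bounds it from below for DIVBAR-RMIA and DIVBAR-MIA. Longer epochs make the backlog observations older, but they also occur proportionally less often. This is why the constant $K$ does not involve the channel distributions.

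## Appendix A: Proof of the necessity part of Theorem 1

Take a rate stable RMIA policy for $\boldsymbol\lambda$, and fix $\mathbf q\ge0$ and $t\ge1$. Actions from timeslot $t$ onward do not affect $\mathbf Q(0),\dots,\mathbf Q(t)$. We may therefore suppose that each node then completes its open epochs, so that Lemma 1 applies.

If the $i$th epoch of node $n$ carries commodity $c$, it contributes at most $w_n^{(c)}(\mathbf q,\Omega(i))$ to $\sum_{\tau<t}G_n(\mathbf q,\tau)$. The commodity is known when the epoch opens. Also $U\le\|\mathbf Q(t)\|_1$, because distinct open epochs belong to distinct queued packets. By (4), (5) and (3),

$$
\mathbb E\sum_{\tau<t}G_n(\mathbf q,\tau)\le\Xi_n(\mathbf q)\,\mathbb EM\le\frac{\Xi_n(\mathbf q)}{m_n}\,t+o(t).
$$

Sum (1) over $\tau<t$, take expectations, and use (3) again:

$$
t\langle\mathbf q,\boldsymbol\lambda\rangle=\mathbb E\langle\mathbf q,\mathbf Q(t)-\mathbf Q(0)\rangle+\sum_n\mathbb E\sum_{\tau<t}G_n(\mathbf q,\tau)\le t\sum_n\frac{\Xi_n(\mathbf q)}{m_n}+o(t).
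$$

Dividing by $t$ and letting $t\to\infty$ gives (8). ∎

## Appendix B: Proof of Lemma 2

Use the notation of Lemma 1, now counting null epochs as well. The $M$ epochs cover timeslots $0,\dots,t-1$, and only the last can still be open at time $t$. Let the $i$th epoch open in timeslot $u(i)$, let $c(i)$ be the commodity selected in step 1, and put

$$
\xi(i)=\Xi_n\big(\mathbf Q(u(i))\big),\qquad Z(i)=w_n^{(c(i))}\big(\mathbf Q(u(i)),\Omega(i)\big).
$$

By step 1, $Z(i)$ has conditional mean $\xi(i)$ when the epoch opens. In a null epoch both are zero almost surely.

By (2), each backlog difference in timeslot $u(i)+j$ is within $j\delta$ of its value in timeslot $u(i)$. The same holds for $\Xi_n$, which is formed from these differences by maxima and averaging. Since $\Xi_n\ge0$,

$$
\sum_{\tau<t}\Xi_n(\mathbf Q(\tau))\le\sum_{i=1}^M\left[T(i)\,\xi(i)+\delta\binom{T(i)}2\right].\tag{11}
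$$

Let $\tau$ be the closing timeslot of epoch $i$. Under either algorithm, step 3 gives $G_n(\mathbf Q(u(i)),\tau)\ge Z(i)$, and hence $G_n(\mathbf Q(\tau),\tau)\ge Z(i)-\delta T(i)$. In all other timeslots $G_n=0$. Subtracting $Z(M)\ge0$ to allow for an unfinished last epoch, we obtain

$$
\sum_{\tau<t}G_n(\mathbf Q(\tau),\tau)\ge\sum_{i=1}^M\big[Z(i)-\delta T(i)\big]-Z(M).\tag{12}
$$

Put $S=\mathbb E\sum_{i=1}^M\xi(i)$, which is finite. Take expectations in (11) and (12), using (4) and (6):

$$
\begin{aligned}
\frac1{m_n}\,\mathbb E\sum_{\tau<t}\Xi_n(\mathbf Q(\tau))&\le S+\delta m_n\,\mathbb EM,\\
\mathbb E\sum_{\tau<t}G_n(\mathbf Q(\tau),\tau)&\ge S-\delta m_n\,\mathbb EM-\mathbb EZ(M).
\end{aligned}
$$

The left side of (9) is therefore at most $2\delta m_n\mathbb EM+\mathbb EZ(M)$. Since $U\le1$, inequality (5) gives $m_n\mathbb EM\le t+m_n$. Finally, $Z(M)$ is at most a single backlog at a time before $t$, so $Z(M)\le\|\mathbf Q(0)\|_1+\delta t$. This proves (9). ∎

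## Appendix C: Proof of Theorems 3 and 4, and of the sufficiency part of Theorem 1

Run either algorithm, and suppose that $\boldsymbol\lambda+\varepsilon$ satisfies (8) for some $\varepsilon\ge0$. By Appendix A, this holds whenever $\boldsymbol\lambda+\varepsilon\in\Lambda_{\rm RMIA}$.

Expand the square, and use (2) together with (1) at $\mathbf q=\mathbf Q(\tau)$:

$$
\tfrac12\|\mathbf Q(\tau+1)\|_2^2-\tfrac12\|\mathbf Q(\tau)\|_2^2\le\tfrac12N^2\delta^2+\langle\mathbf Q(\tau),\mathbf a(\tau)\rangle-\sum_nG_n(\mathbf Q(\tau),\tau).
$$

The arrivals $\mathbf a(\tau)$ are independent of $\mathbf Q(\tau)$. So (8), also at $\mathbf q=\mathbf Q(\tau)$, gives

$$
\mathbb E\langle\mathbf Q(\tau),\mathbf a(\tau)\rangle=\mathbb E\langle\mathbf Q(\tau),\boldsymbol\lambda\rangle\le\sum_n\frac{\mathbb E\,\Xi_n(\mathbf Q(\tau))}{m_n}-\varepsilon\,\mathbb E\|\mathbf Q(\tau)\|_1.
$$

Combine these two inequalities, sum over $\tau<t$, and apply Lemma 2 to each node. The result is

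$$
\tfrac12\,\mathbb E\|\mathbf Q(t)\|_2^2+\varepsilon\sum_{\tau<t}\mathbb E\|\mathbf Q(\tau)\|_1\le Kt+K_0,\tag{13}
$$

where $K_0$ does not depend on $t$. If $\varepsilon>0$, dividing by $\varepsilon t$ proves (10).

For rate stability, take $\varepsilon=0$. By (13), $\mathbb E\sum_{j\ge1}\|\mathbf Q(j^2)\|_2^2/j^4<\infty$, so $\mathbf Q(j^2)/j^2\to0$ almost surely. Between times $j^2$ and $(j+1)^2$, each backlog changes by at most $(2j+1)\delta$. Hence $\mathbf Q(t)/t\to0$ almost surely.

Both algorithms are thus rate stable whenever $\boldsymbol\lambda$ satisfies (8), which completes Theorems 3 and 4. Since DIVBAR-RMIA is an RMIA policy, every such $\boldsymbol\lambda$ lies in $\Lambda_{\rm RMIA}$, which completes Theorem 1. ∎

## Appendix D: Proof of Theorem 2

Put $\Xi_n^{\rm rep}(\mathbf q)=\max_c\mathbb E\,w_n^{(c)}(\mathbf q,\Psi_n(1))$. Under any REP policy, $\mathbb EG_n(\mathbf q,\tau)\le\Xi_n^{\rm rep}(\mathbf q)$ in each timeslot. As in Appendix A, (1) and (3) give

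$$
\langle\mathbf q,\boldsymbol\lambda\rangle\le\sum_n\Xi_n^{\rm rep}(\mathbf q)\qquad\text{for all }\boldsymbol\lambda\in\Lambda_{\rm REP}\text{ and }\mathbf q\ge0.\tag{14}
$$

Consider an RMIA epoch of node $n$ that occupies timeslots $1,\dots,T_n$. We first show that

$$
p=\min_{n,\ k\in\mathcal K_n}\Pr\{k\in\Omega_n,\ \Psi_n(T_n)=\emptyset\}>0.
$$

Given a link $(n,k)$, the assumptions provide an integer $J$ with $\Pr\{H_0/J\le R_{nk}<H_0\}>0$. With positive probability, throughout timeslots $1,\dots,J$, we have $H_0/J\le R_{nk}<H_0$ and $R_{nj}<H_0/J$ for all other neighbors $j$. On this event $\Omega_n=\{k\}$ and $\Psi_n(T_n)=\emptyset$, as required.

Now fix $c$ and $\mathbf q$, and abbreviate $w(S)=w_n^{(c)}(\mathbf q,S)$. The set $\Psi_n(\tau)$ is empty for $\tau<T_n$, and it is independent of the event $\{T_n\ge\tau\}$. Therefore

$$
\mathbb E\,w(\Psi_n(T_n))=\mathbb E\sum_{\tau=1}^{T_n}w(\Psi_n(\tau))=m_n\,\mathbb E\,w(\Psi_n(1)).
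$$

We always have $\Psi_n(T_n)\subseteq\Omega_n$. With probability at least $p$, the first set is empty while the second contains a fixed neighbor attaining $w(\mathcal K_n)$. Hence

$$
\mathbb E\,w(\Omega_n)\ge\mathbb E\,w(\Psi_n(T_n))+p\,w(\mathcal K_n)\ge(m_n+p)\,\mathbb E\,w(\Psi_n(1)).
$$

Maximizing over $c$ gives $\Xi_n/m_n\ge(1+\eta)\,\Xi_n^{\rm rep}$, where $\eta=p/\max_nm_n$. By (14) and Theorem 1, $\Lambda_{\rm RMIA}$ contains both $\Lambda_{\rm REP}$ and $(1+\eta)\Lambda_{\rm REP}$.

For strictness, let $s=\sup\{\|\boldsymbol\lambda\|_1:\boldsymbol\lambda\in\Lambda_{\rm RMIA}\}$. Taking all off-diagonal weights equal to $1$ in (8) gives $s\le N$. For any link $(n,k)$ we have $\Xi_n(\mathbf q)\ge p\,q_n^{(k)}$, so the matrix with single nonzero entry $\lambda_n^{(k)}=p/m_n$ satisfies (8). Thus $s>0$. Every $\boldsymbol\lambda\in\Lambda_{\rm REP}$ has $\|\boldsymbol\lambda\|_1\le s/(1+\eta)<s$, so the two regions differ. ∎
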